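# Attracting Saddle Points in Optimization by Space Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gratton, Vicente, and Zhang extended Restricted Additive Schwarz and Additive Schwarz with Harmonic Extension to nonconvex optimization, and proved that the resulting trust-region method reaches first-order stationarity. We show that this cannot be improved to second-order stationarity, *even for generic objective functions and starting points*. We consider the method without coarse space, with exact second-order subspace models minimized exactly, and with a ratio threshold below $1/\theta$, where $\theta$ is the multiplicity of the decomposition.

Suppose that each subspace has at least $N+2$ private variables ($N\ge1$), and that some two variables belong to the same subspaces, these being at least two but not all of them. We construct an open set of Hessians for which a nondegenerate saddle point attracts the method from an open set of starting points. This set fills all but a fraction $\mathcal O(e^{-cN})$ of every small ball around the saddle point, and it serves for *every* sequence of overlap weights, random or not. On a function whose smoothness constants do not depend on the dimension, escape takes *exponentially many* iterations in $N$ with high probability, even if small Gaussian noise is added at each iteration.

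We also determine when the linearized iteration can converge at a saddle point whose subspace Hessians are positive definite. It cannot do so for the symmetric strategies, or if every shared variable belongs to all subspaces. Over decompositions of multiplicity $\theta\ge2$ and subspace Hessians with joint condition number at most $\kappa$, it can do so if and only if $\kappa>(\sqrt\theta+1)/(\sqrt\theta-1)$.

**Keywords:** Space decomposition, Restricted Additive Schwarz, saddle point, trust-region methods, lower bound

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and nonconvex, and with the space decomposition framework of Gratton, Vicente, and Zhang [6]. An iteration of this framework minimizes models of $f$ in overlapping coordinate subspaces and assembles the results into one step. Its distinctive feature is that the matrix distributing the gradient need not be the transpose of the matrix assembling the step. This admits Restricted Additive Schwarz (RAS) and Additive Schwarz with Harmonic Extension (ASH) [1], together with their weighted forms WRAS and WASH. In the experiments of [6], RAS is clearly better than the symmetric Additive Schwarz (AS).

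The guarantees in [6, Theorem 5.1] concern first-order stationarity, and [6, Section 7] raises the possibility of avoiding saddle points by randomizing the transformations. A method that sees only convex subproblems obviously stops if it is started exactly at a saddle point. The question is whether such failures are exceptional. We show that they need not be, and that the lack of symmetry is responsible.

### 1.1 Saddle points and descent methods

For many methods, convergence to a saddle point with negative curvature is exceptional. Under suitable step size or nondegeneracy conditions, it occurs only from a null set of starting points for gradient descent, block coordinate descent [8], and alternating minimization [9]. A linear ancestor of these results is the Ostrowski–Reich theorem [10, 13]: for a symmetric matrix with positive diagonal, the Gauss–Seidel iteration matrix has spectral radius below one exactly when the matrix is positive definite.

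Gradient descent can take exponential time to pass a long sequence of saddle points [3], but small random perturbations repair this [5, 7]. For randomized trust-region methods, see [2]. In the other direction, Rieussec and Bastin [14, Section 5.2.1] steer a trust-region method to a saddle point with positive definite models that are built from the location of the target.

In our examples the models are exact Taylor expansions. A single saddle point suffices, the failure survives perturbations of $f$, and small noise does not repair it in polynomial time.

### 1.2 Two effects of restricted overlaps

The algebraic convergence theory of RAS in [4] concerns M-matrices, which are positive definite when symmetric and nonsingular. We construct *indefinite* symmetric matrices for which RAS converges, in two ways.

In the first construction, the overlap feeds the difference of two past iterates back into the iteration. This is the delayed feedback that Pyragas [12] introduced to stabilize unstable orbits. In the second, the RAS preconditioner is itself indefinite, and RAS imitates Newton's method although all its subproblems are convex.

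### 1.3 Outline and main results

Section 2 states the method and linearizes it. Section 3 gives three conditions under which a saddle point with positive definite subspace Hessians is unstable for the linearized iteration (Theorem 3.1).

Section 4 shows that two of these conditions are sharp. Theorem 4.1 treats the condition on the partition, assuming that there are enough private variables and that shared variables come in pairs. Theorem 4.2 treats the condition on the subspace Hessians.

Section 5 passes to the full trust-region method, without coarse space and with exact subproblem solutions. It proves convergence to the saddle point on an open set of problems (Theorem 5.1) and the exponential lower bound under noise (Theorem 5.2). Section 6 discusses the scope of the results. Two technical proofs are left to the appendix.

### Notation

We write $\|\cdot\|$ for the 2-norm, $\operatorname{spr}$ for the spectral radius, $A[X]$ for a principal submatrix, and $\mathbf 1$ for the vector of ones. Also, $g_k=\nabla f(x_k)$.

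## 2 The method and its linearization

### 2.1 The trust-region space decomposition method

As in [6], a *partition* is a family of nonempty, possibly overlapping sets $X^1,\dots,X^m$ with union $\{1,\dots,n\}$. Let $\theta_j$ be the number of sets containing $j$. The *multiplicity* is $\theta=\max_j\theta_j$. Variable $j$ is *private* if $\theta_j=1$ and *shared* otherwise.

*Weights* are numbers $w^i_j\ge0$, for $j\in X^i$, such that $\sum_{i:\,j\in X^i}w^i_j=1$ for each $j$. Let $U^i$ and $W^i$ have columns $e_j$ and $w^i_je_j$ respectively, for $j\in X^i$. The strategies of [6, Section 5.5] are as follows.

| Strategy | $R^i$ | $T^i$ |
|---|---|---|
| WRAS (RAS if all weights are 0 or 1) | $[U^i]^{\mathsf T}$ | $W^i$ |
| WASH (ASH if all weights are 0 or 1) | $[W^i]^{\mathsf T}$ | $U^i$ |
| AS | $[U^i]^{\mathsf T}$ | $U^i$ |
| RASH (all weights 0 or 1) | $[W^i]^{\mathsf T}$ | $W^i$ |

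Set $R=[R^1;\cdots;R^m]$ and $T=[T^1,\cdots,T^m]$. We have $\sum_iU^i[U^i]^{\mathsf T}=\operatorname{Diag}(\theta_j)$, $\sum_iW^i[W^i]^{\mathsf T}\preceq I$, and $\sum_iW^i[U^i]^{\mathsf T}=I$. Hence WRAS and WASH satisfy

$$TR=I,\qquad \min\{\|T\|,\|R\|\}\le1,\qquad \max\{\|T\|,\|R\|\}\le\sqrt\theta. \tag{2.1}$$

The following is [6, Algorithm 5.2] with the models of [6, Section 5.3] and exact Hessians. The strategy is fixed during a run, but the weights may change.

**Algorithm 2.1.** Input: $x_0\in\mathbb R^n$, $\Delta_0>0$, $0<\eta_1<1/\theta$, and $0\le\eta_0\le\eta_1$. While $g_k\ne0$, do the following.

1. **Decomposition.** Choose weights $w_k$, and set $h^i_k(d)=d^{\mathsf T}R^ig_k+\frac12d^{\mathsf T}\,\nabla^2f(x_k)[X^i]\,d$.
2. **Minimization.** Let $d^i_k$ minimize $h^i_k$ subject to $\|d\|\le\Delta_k\|R^ig_k\|/\|Rg_k\|$.
3. **Synchronization.** Set $s_k=\sum_iT^id^i_k$.
4. **Update.** Compute
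$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\sum_i[h^i_k(0)-h^i_k(d^i_k)]}.$$
Set $x_{k+1}=x_k+s_k$ if $\rho_k>\eta_0$, and $x_{k+1}=x_k$ otherwise. Take $\Delta_{k+1}\ge\Delta_k$ if $\rho_k>\eta_1$, and $0<\Delta_{k+1}\le\gamma_1\Delta_k$ otherwise, where $\gamma_1\in(0,1)$ is fixed.

The last step covers the radius rules (3.3), (3.64), and (3.65) of [6]. The bound $\eta_1<1/\theta$ is the one imposed there for WRAS. We impose it for all strategies.

### 2.2 The iteration matrix

**Definition 2.1.** A symmetric matrix $A$ is a *hidden saddle* if it has a negative eigenvalue while $A[X^i]\succ0$ for every $i$. Its *subspace condition number* is

$$\kappa(A)=\frac{\max_i\lambda_{\max}(A[X^i])}{\min_i\lambda_{\min}(A[X^i])}.$$

For a matrix with positive definite blocks $A[X^i]$, define

$$\mathcal D(A)=\operatorname{Diag}(A[X^1],\dots,A[X^m]),\qquad M=T\,\mathcal D(A)^{-1}R,\qquad G=I-MA.$$

If $f(x)=\frac12x^{\mathsf T}Ax$ and the trust regions are inactive, then $x_k+s_k=Gx_k$. We write $G_w$ to show the weights.

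Under WRAS, $(G_wx)_j$ is the weighted average of the values that the subspace minimizers assign to variable $j$. Passing from WRAS to WASH transposes $M$. Thus the two iteration matrices have the same spectrum, and for nonsingular $A$,

$$G_w^{\rm WASH}=A^{-1}\,[G_w^{\rm WRAS}]^{\mathsf T}A. \tag{2.2}$$

## 3 When saddle points are unstable

Call a partition a *sunflower* if each shared variable belongs to all the sets $X^i$. Non-overlapping partitions and partitions with $m=2$ are sunflowers. For $\theta\ge2$, set

$$\kappa_\theta=\frac{\sqrt\theta+1}{\sqrt\theta-1}.$$

**Theorem 3.1.** *Let $A$ be a hidden saddle, and fix any weights. Then $\operatorname{spr}(G)>1$ in each of the following cases.*

1. *The strategy is AS or RASH.*
2. *The strategy is WRAS or WASH, and the partition is a sunflower.*
3. *The strategy is WRAS or WASH, $\theta\ge2$, and $\kappa(A)<\kappa_\theta$.*

*If $\kappa(A)=\kappa_\theta$ in the last case, then $\operatorname{spr}(G)\ge1$.*

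**Proof.** In case 1, $T=R^{\mathsf T}$ and $R$ is injective, so $M\succ0$. Then $MA$ is similar to $M^{1/2}AM^{1/2}$ and has a negative eigenvalue.

In case 2, it suffices to treat WRAS. Let $O$ be the set of shared variables, and let $\hat A$ be the Schur complement of $A[O]$ in $A$. It has a negative eigenvalue, and its diagonal blocks $\hat A[X^i\setminus O]$ are positive definite. Every subproblem minimizes over all of $O$. Hence the private variables undergo the block Jacobi iteration for $\hat A$, regardless of the shared ones. Thus $G$ is block triangular, and one diagonal block has an eigenvalue larger than one by case 1.

In case 3, write $\kappa=\kappa(A)$, and let $\omega$ be the mean of the extreme eigenvalues of $\mathcal D(A)^{-1}$. By (2.1),

$$\|\omega^{-1}M-I\|=\|T(\omega^{-1}\mathcal D(A)^{-1}-I)R\|\le\sqrt\theta\,\frac{\kappa-1}{\kappa+1}<1. \tag{3.1}$$

Hence $M+M^{\mathsf T}\succ0$. Write $A=Z\Lambda Z^{\mathsf T}$ with $Z^{\mathsf T}Z=I$ and $\Lambda$ diagonal and nonsingular, and set $F=Z^{\mathsf T}MZ\Lambda$. Then $\Lambda F+F^{\mathsf T}\Lambda\succ0$. The inertia theorem [11] states that, under this inequality, $F$ and $\Lambda$ have equally many eigenvalues with negative real part. The nonzero eigenvalues of $F$ are eigenvalues of $MA$, so $G$ has an eigenvalue with real part larger than one.

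If $\kappa=\kappa_\theta$, apply the same argument to $M+\tau I$ and let $\tau\downarrow0$. □

Inequality (3.1) has a natural reading in the terms of [6]. The vector $\omega^{-1}Mg$ is an inaccurate gradient, and $\kappa_\theta$ is the value at which the bound on its relative error reaches one.

Instability has the usual consequence as long as the trust-region radius does not collapse. The proof is in Appendix A.

**Corollary 3.1.** *Let $f\in C^3$ have a stationary point $x_*$ whose Hessian falls under case 1, 2, or 3, and keep the weights fixed. For each $\underline\Delta>0$, there is a ball $\mathcal B$ around $x_*$ with the following property. The starting points of the runs of Algorithm 2.1 that satisfy $x_k\in\mathcal B$ and $\Delta_k\ge\underline\Delta$ for all $k$ form a null set.*

## 4 Constructing stable saddle points

For $J\subset\{1,\dots,n\}$, the nonempty sets $X^i\cap J$ form a partition of $J$, which inherits the weights.

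**Definition 4.1.** Fix WRAS or WASH and a set $\mathcal W$ of weights. A *trap* for $\mathcal W$ is a nonsingular hidden saddle $A'$, indexed by some set $J$, whose iteration matrices satisfy

$$\|G'_{w_k}\cdots G'_{w_1}\|\le C_0\mu^k\qquad\text{for all }k\ge0\text{ and }w_1,\dots,w_k\in\mathcal W, \tag{4.1}$$

with constants $C_0\ge1$ and $\mu\in(0,1)$.

### 4.1 One trap for all weights

Call two distinct variables *twins* if they belong to exactly the same sets $X^i$.

**Theorem 4.1.** *Suppose that each $X^i$ has at least two private variables, and that some pair of twins belongs to at least two but not all of the sets. Then there is a matrix with exactly two negative eigenvalues that is a trap for the set of all weights, under WRAS and under WASH. It uses at most two private variables of each $X^i$. We can take $\mu=0.9$, and the matrix and $C_0$ depend only on the number of sets containing the twins.*

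**Proof.** Let the twins belong to $X^1,\dots,X^\nu$, where $2\le\nu<m$, and collect them in $o\in\mathbb R^2$. For $i\le\nu$, let $p_i\in\mathbb R^2$ consist of two private variables of $X^i$. Let $z\in\mathbb R^2$ consist of two private variables of $X^{\nu+1}$. These variables form $J$. With $q=7/27$, define

$$S=q\begin{pmatrix}5&0\\0&4\end{pmatrix},\qquad E=q\begin{pmatrix}14&21\\-9&-14\end{pmatrix},\qquad V=\frac{S}{\nu+1},\qquad B=\frac{V^{-1}E}{\nu-1}.$$

Put $y=o-B\sum_ip_i$ and $\|v\|_V^2=v^{\mathsf T}Vv$. Let $A'$ be the Hessian, in the variables $(p_1,\dots,p_\nu,o,z)$, of

$$Q=\frac12\sum_{i=1}^\nu\|p_i-z\|_V^2+\frac12\|y-z\|_V^2+\frac12z^{\mathsf T}(I-S)z. \tag{4.2}$$

It is congruent to $\operatorname{Diag}(V,\dots,V,I-S)$, and $I-S=-\frac1{27}\operatorname{Diag}(8,1)$. So $A'$ is nonsingular and has exactly two negative eigenvalues.

For $i\le\nu$, subproblem $i$ varies $(p_i,o)$, or equivalently $(p_i,y)$. It is strongly convex, and its solution is $p_i=y=z$. In the original variables, it proposes

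$$p_i=z,\qquad o=z+B\Big(z+\sum_{j\ne i}p_j\Big). \tag{4.3}$$

Subproblem $\nu+1$ varies $z$. Its Hessian is $(\nu+1)V+I-S=I$, and it proposes $z=V(\sum_ip_i+y)$. No other set meets $J$. Thus $A'$ is a hidden saddle.

Consider WRAS. Whatever the weights, one iteration leads into the subspace

$$\mathcal E=\{p_1=\dots=p_\nu\}.$$

On $\mathcal E$, all the proposals (4.3) for $o$ coincide, so *the weights no longer matter*. With $p$ denoting the common value of the $p_i$, the iteration on $\mathcal E$ is the single linear map

$$p^+=z,\qquad y^+=z+V^{-1}E(p-z),\qquad z^+=V(\nu p+y). \tag{4.4}$$

Let $\gamma\ne0$ be an eigenvalue of (4.4). Its eigenvector has $z\ne0$, and eliminating $p$ and $y$ gives

$$[\gamma^3I-\gamma S+(\gamma-1)E]\,z=0.$$

The determinant of this matrix is

$$\begin{aligned}
&(\gamma^3+9q\gamma-14q)(\gamma^3-18q\gamma+14q)+189q^2(\gamma-1)^2\\
&\qquad=\gamma^6-9q\gamma^4+27q^2\gamma^2-7q^2=\Big(\gamma^2-\frac79\Big)^3 .
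\end{aligned}$$

Hence (4.4) has spectral radius at most $\sqrt7/3<0.9$. A product of $k\ge1$ iteration matrices is one uniformly bounded map into $\mathcal E$, followed by the $(k-1)$th power of (4.4). This proves (4.1) for WRAS, and (2.2) gives it for WASH. □

From (4.4), we obtain

$$z_{k+2}=Sz_k+E(z_{k-1}-z_k).$$

Without its last term, this recurrence grows, because $S\succ I$. The last term comes from the overlap and is the delayed feedback mentioned in Subsection 1.2.

Two negative eigenvalues are the fewest possible for a trap that works with all weights. Indeed, for $w^i_j=1/\theta_j$, the matrix $M$ is a product of two positive definite matrices. Since $\operatorname{spr}(G)<1$ implies $\det(MA')>0$, we get $\det A'>0$. A similar parity obstruction is known for delayed feedback [15].

Extending $A'$ by the identity and using Theorem 3.1, we obtain a classification.

**Corollary 4.1.** *Suppose that each $X^i$ has at least two private variables and that each shared variable has a twin. Fix WRAS or WASH and any weights. A hidden saddle with $\operatorname{spr}(G)<1$ exists if and only if the partition is not a sunflower.*

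### 4.2 Traps with optimally conditioned subproblems

**Theorem 4.2.** *Let $\theta\ge2$ be an integer, $\kappa>\kappa_\theta$, and $\mu\in(0,1)$. There are a partition of multiplicity $\theta$, weights in $\{0,1\}$, and a nonsingular hidden saddle $A'$ such that $\kappa(A')<\kappa$ and $\operatorname{spr}(G')<\mu$ for RAS and ASH. In particular, $A'$ is a trap for these weights. It has exactly one negative eigenvalue.*

**Proof.** Choose $t\in(1/\theta,1/\sqrt\theta)$ so close to $1/\theta$ that

$$\frac{1+t\sqrt\theta}{1-t\sqrt\theta}<\kappa. \tag{4.5}$$

For $\alpha=1,\dots,\theta$, define the $\theta\times\theta$ matrix

$$H_\alpha=(1-t)I+t(e_\alpha\mathbf 1^{\mathsf T}+\mathbf 1e_\alpha^{\mathsf T}).$$

Its eigenvalues are $1\pm t\sqrt\theta$ and, if $\theta>2$, also $1-t$. Multiplication gives $H_\alpha(e_\alpha-t\mathbf 1)=(1-t^2\theta)e_\alpha$. Hence

$$\sum_{\alpha=1}^\theta e_\alpha e_\alpha^{\mathsf T}H_\alpha^{-1}=\frac{I-t\mathbf 1\mathbf 1^{\mathsf T}}{1-t^2\theta}. \tag{4.6}$$

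Since $t\theta>1$, this symmetric matrix is nonsingular and has exactly one negative eigenvalue. Let $H_0$ be its inverse.

*The partition.* Place $\theta$ variables at each node of the grid $\Omega=\{1,\dots,\ell\}^\theta$, so that the space is $\mathbb R^\theta\otimes\mathbb R^\Omega$. An $\alpha$-*slice* is a set of nodes with a prescribed $\alpha$th coordinate. Each slice defines one set of the partition, consisting of all variables at its nodes. An $\alpha$-slice gives weight one to the $\alpha$th variable at each of its nodes, and weight zero to the others. The multiplicity is $\theta$.

*The matrix.* On $\mathbb R^\Omega$, let $P_\alpha$ average over each $\alpha$-slice, and let $P_0$ average over the grid. Since $P_\alpha P_\beta=P_0$ for $\alpha\ne\beta$, the matrices $P_0,P_1-P_0,\dots,P_\theta-P_0$ are orthogonal projections with mutually orthogonal ranges. Let $P_\perp$ be the complementary projection, and set

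$$A'=H_0\otimes P_0+\sum_{\alpha=1}^\theta H_\alpha\otimes(P_\alpha-P_0)+(1-t)I\otimes P_\perp .$$

As $P_0$ has rank one, $A'$ is nonsingular and has exactly one negative eigenvalue.

*The subspace Hessians.* Fix $\alpha$, and set to zero all entries that join different $\alpha$-slices. This operation leaves $I$ and $P_\alpha$ unchanged. It turns $P_0$, and each $P_\beta$ with $\beta\ne\alpha$, into $1/\ell$ times an orthogonal projection. It therefore turns $A'$ into

$$D_\alpha=H_\alpha\otimes P_\alpha+(1-t)I\otimes(I-P_\alpha)+\mathcal O(1/\ell).$$

Here and below, errors are in the 2-norm, with constants depending only on $t$ and $\theta$. The diagonal blocks of $D_\alpha$ are the subspace Hessians of the $\alpha$-slices. By (4.5), for large $\ell$ they are positive definite and $\kappa(A')<\kappa$.

*The iteration matrix.* For RAS, $M=\sum_\alpha(e_\alpha e_\alpha^{\mathsf T}\otimes I)D_\alpha^{-1}=\bar M+\mathcal O(1/\ell)$, where

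$$\bar M=\sum_{\alpha=1}^\theta\Big[e_\alpha e_\alpha^{\mathsf T}H_\alpha^{-1}\otimes P_\alpha+\frac{e_\alpha e_\alpha^{\mathsf T}}{1-t}\otimes(I-P_\alpha)\Big].$$

On the range of $I\otimes P_0$, we have $\bar MA'=I$ by (4.6). The same holds on the range of $I\otimes P_\perp$. On the range of $I\otimes(P_\alpha-P_0)$, the matrix $I-\bar MA'$ acts as

$$(I-e_\alpha e_\alpha^{\mathsf T})\Big(I-\frac{H_\alpha}{1-t}\Big)=-\frac t{1-t}(\mathbf 1-e_\alpha)e_\alpha^{\mathsf T},$$

whose square is zero. Thus $(I-\bar MA')^2=0$. Since $\bar M$ and $A'$ are bounded independently of $\ell$, we obtain $\|[G']^2\|=\mathcal O(1/\ell)$. So $\operatorname{spr}(G')<\mu$ for large $\ell$. The ASH iteration matrix has the same spectrum. □

Theorems 3.1 and 4.2 show that $\kappa_\theta$ is the exact threshold. For the two overlapping multiplicities used in the experiments of [6], we have $\kappa_2=3+2\sqrt2$ and $\kappa_4=3$. As $\theta$ grows, $\kappa_\theta$ tends to one.

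The hidden curvature need not be weak. The negative eigenvalue of $A'$ is $-(1-t^2\theta)/(t\theta-1)$, which tends to $-\infty$ as $t\downarrow1/\theta$.

## 5 The trust-region method near a trap

A trap alone does not defeat Algorithm 2.1. The algorithm is monotone, so it cannot return to a saddle point after passing below its value. We now add convex variables that converge slightly more slowly than the trap. They dominate both terms of the reduction ratio, and every step is accepted.

### 5.1 Embedding the trap

**Assumption 5.1.** *The strategy is WRAS or WASH, $\theta\ge2$, and $A'$ is a trap for $\mathcal W$, indexed by $J$. The algorithm takes its weights from $\mathcal W$. Each of $X^1,X^2,X^3$ has at least $N\ge1$ private variables outside $J$.*

Under the hypotheses of Theorem 4.1, this holds with $\mathcal W$ the set of all weights if each $X^i$ has $N+2$ private variables. In Theorem 4.2, it suffices to append private variables to three of the sets.

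In this section, *constants* depend only on the trap (with its partition, $C_0$, and $\mu$), on $\theta$, and on $\eta_1$. They do not otherwise depend on $n$, $m$, or $N$. For the trap of Theorem 4.1, they depend only on $\theta$ and $\eta_1$.

Set $\lambda=(1+\mu)/2$. Form $N$ disjoint triples of variables outside $J$, each with one private variable from each of $X^1,X^2,X^3$. Define

$$A=A'\oplus A'', \tag{5.1}$$

where $A''$ equals $(1+\frac\lambda2)I-\frac\lambda2\mathbf 1\mathbf 1^{\mathsf T}$ on each triple and the identity on the remaining variables. Then

$$(1-\lambda)I\preceq A''\preceq\tfrac32I,\qquad A''[X^i\setminus J]=I.$$

Thus $A$ is a nonsingular hidden saddle. In Theorem 4.2 with large $\ell$, the extreme subspace eigenvalues lie on either side of one, so this embedding leaves the subspace condition number unchanged.

By (2.1), $G_w=G'_w\oplus(I-A'')$. The matrix $I-A''$ has the eigenvalue $\lambda$ with multiplicity $N$, and its other eigenvalues are $-\lambda/2$ or $0$. Decompose each vector orthogonally as

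$$x=u+a+b,$$

where $u$ is supported on $J$, $a$ lies in the eigenspace for $\lambda$, and $b$ is the rest. Define a norm by

$$|u|=\sup\big\{\mu^{-k}\|G'_{w_k}\cdots G'_{w_1}u\|:\ k\ge0,\ w_1,\dots,w_k\in\mathcal W\big\}.$$

Then $\|u\|\le|u|\le C_0\|u\|$, and the components of $G_wx$ satisfy

$$|u^+|\le\mu|u|,\qquad a^+=\lambda a,\qquad\|b^+\|\le\tfrac\lambda2\|b\|. \tag{5.2}$$

### 5.2 The key lemma: Acceptance on a cone

**Lemma 5.1.** *Under Assumption 5.1, there are constants $\delta,\varepsilon_0,r_0\in(0,1]$ and $C_1$ with the following properties. On the open cone*

$$\mathcal C=\{x:\ |u|<\delta\|a\|\}$$

*we have $x^{\mathsf T}Ax>0$. Moreover, let $f\in C^2$ satisfy $\nabla f(0)=0$ and $\|\nabla^2f(x)-A\|\le\varepsilon\le\varepsilon_0$ for $\|x\|\le\varrho$. If $x_k\in\mathcal C$ and $\|x_k\|\le r_0\min\{\varrho,\Delta_k\}$, then*

$$\rho_k>\eta_1\qquad\text{and}\qquad\|x_{k+1}-G_{w_k}x_k\|\le C_1\varepsilon\|x_k\|.$$

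**Proof.** For the quadratic $\frac12x^{\mathsf T}Ax$, the actual and predicted reductions of the unconstrained step are

$$\operatorname{ared}(x)=\tfrac12x^{\mathsf T}Ax-\tfrac12(G_wx)^{\mathsf T}A\,G_wx,\qquad
\operatorname{pred}(x)=\tfrac12(RAx)^{\mathsf T}\mathcal D(A)^{-1}RAx.$$

Both are sums of contributions from the trap, the triples, and the remaining single variables.

Let $g$ be the part of $Ax$ on a triple or a single variable. The step there is $-g$. A triple contributes $\|g\|^2-\frac12g^{\mathsf T}A''g\ge\frac14\|g\|^2$ to ared, and $\frac12\|g\|^2$ to pred. A single variable contributes $\frac12g^2$ to ared, and at most $\frac\theta2g^2$ to pred. In both cases, the predicted reduction is at most $\theta$ times the actual one. The contributions of the trap are $\mathcal O(\|u\|^2)$, uniformly in the weights. Hence, for a constant $C$,

$$\operatorname{ared}(x)-\eta_1\operatorname{pred}(x)\ge\tfrac14(1-\theta\eta_1)(1-\lambda)^2\|a+b\|^2-C\|u\|^2 .$$

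Also, $x^{\mathsf T}Ax\ge(1-\lambda)\|a+b\|^2-\|A'\|\|u\|^2$. For small $\delta$, there is therefore a constant $c_1>0$ such that

$$x^{\mathsf T}Ax>0\quad\text{and}\quad\operatorname{ared}(x)-\eta_1\operatorname{pred}(x)\ge c_1\|x\|^2\qquad\text{on }\mathcal C. \tag{5.3}$$

Now consider $f$. For $\|x\|\le\varrho$,

$$\|\nabla f(x)-Ax\|\le\varepsilon\|x\|,\qquad\big|f(x)-f(0)-\tfrac12x^{\mathsf T}Ax\big|\le\tfrac\varepsilon2\|x\|^2. \tag{5.4}$$

Let $\beta>0$ be a constant that bounds from below the singular values of $A$ and of $\mathcal D(A)$, and take $\varepsilon_0\le\beta/2$. Then $g_k\ne0$, and each $h^i_k$ is strongly convex with an unconstrained minimizer of norm at most $2\|R^ig_k\|/\beta$. All these minimizers are feasible if $2\|Rg_k\|\le\beta\Delta_k$, which holds when $r_0$ is small.

Consequently,

$$s_k=-T\,\mathcal D(\nabla^2f(x_k))^{-1}Rg_k,$$

and the denominator of $\rho_k$ is $\frac12(Rg_k)^{\mathsf T}\mathcal D(\nabla^2f(x_k))^{-1}Rg_k>0$. The inverse here differs from $\mathcal D(A)^{-1}$ by at most $2\varepsilon/\beta^2$. By (2.1) and (5.4),

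$$x_k+s_k=G_{w_k}x_k+\mathcal O(\varepsilon\|x_k\|).$$

This point has norm at most $\varrho$ when $r_0$ is small. The numerator and denominator of $\rho_k$ then differ from $\operatorname{ared}(x_k)$ and $\operatorname{pred}(x_k)$ by $\mathcal O(\varepsilon\|x_k\|^2)$. For small $\varepsilon_0$, inequality (5.3) gives $\rho_k>\eta_1$, and the step is accepted. □

The next lemma says that noise of any size is unlikely to move a point from a slightly narrower cone out of $\mathcal C$. Its proof is in Appendix B.

**Lemma 5.2.** *Under Assumption 5.1, there are constants $C_2,c>0$ with the following property. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Let $x$ satisfy $|u|\le(\mu/\lambda)\delta\|a\|$, let $\sigma\ge0$, and suppose that $a\ne0$ or $\sigma>0$. Then*

$$\mathbb P\big(x+\sigma\xi\in\mathcal C\ \text{ and }\ \|\xi\|\le2\sqrt n\big)\ge1-C_2e^{-cN}.$$

### 5.3 Convergence to the saddle point

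**Theorem 5.1.** *Under Assumption 5.1, the matrix (5.1) has an open neighborhood $\mathcal U$ of nonsingular hidden saddles with the following property. Let $f\in C^2$, $\nabla f(x_*)=0$, $\nabla^2f(x_*)\in\mathcal U$, and $\Delta_0>0$. Every sufficiently small ball centered at $x_*$ contains a nonempty open set, of relative volume at least $1-2C_2e^{-cN}$, from which Algorithm 2.1 converges R-linearly to $x_*$. This holds for every sequence of weights in $\mathcal W$, and $\rho_k>\eta_1$ at every iteration.*

**Proof.** Translate $x_*$ to zero. For $K\ge1$, consider the nonempty open cone

$$\mathcal C_K=\{x\in\mathcal C:\ \|b\|<K\|a\|\}.$$

Its relative volume in a centered ball is $\mathbb P(\xi\in\mathcal C_K)$, which increases to $\mathbb P(\xi\in\mathcal C)$ as $K\to\infty$. By Lemma 5.2 with $x=0$, we can fix $K$ so that it is at least $1-2C_2e^{-cN}$. On $\mathcal C_K$, we have $\|x\|\le(2+K)\|a\|$.

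Choose $\varepsilon\in(0,\varepsilon_0]$ so small that $\tau=C_0C_1(2+K)\varepsilon$ satisfies

$$\lambda+\tau<1,\qquad\mu\delta+\tau<\delta(\lambda-\tau),\qquad\tfrac\lambda2K+\tau<K(\lambda-\tau).$$

Let $\mathcal U$ consist of the symmetric matrices at distance less than $\varepsilon$ from $A$. They are nonsingular hidden saddles because $\varepsilon_0\le\beta/2$. By continuity of $\nabla^2f$, the hypothesis on $f$ in Lemma 5.1 holds for some $\varrho>0$.

Suppose that $x_k\in\mathcal C_K$, $\Delta_k\ge\Delta_0$, and $\|x_k\|\le r_0\min\{\varrho,\Delta_0\}$. Lemma 5.1 and (5.2) give $\Delta_{k+1}\ge\Delta_k$ and

$$\begin{gathered}
(\lambda-\tau)\|a_k\|\le\|a_{k+1}\|\le(\lambda+\tau)\|a_k\|,\\
|u_{k+1}|\le(\mu\delta+\tau)\|a_k\|,\qquad\|b_{k+1}\|\le(\tfrac\lambda2K+\tau)\|a_k\|.
\end{gathered}$$

Thus $x_{k+1}\in\mathcal C_K$. By induction, every $x_0\in\mathcal C_K$ with $(2+K)\|x_0\|\le r_0\min\{\varrho,\Delta_0\}$ gives

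$$\|x_k\|\le(2+K)(\lambda+\tau)^k\|x_0\|\qquad\text{for all }k\ge0.\qquad\square$$

**Example 5.1.** The experiments in [6, Section 5.8.1] use $m$ consecutive blocks with an even overlap size $n_{\rm o}$. Suppose that $N=n/m-n_{\rm o}-2\ge1$. If $n_{\rm o}=0$ or $m=2$, the partition is a sunflower. Otherwise, Theorems 4.1 and 5.1 apply for every $\eta_1<1/2$ and all weights. The smallest such instance has $n=15$, $m=3$, and $n_{\rm o}=2$.

### 5.4 An exponential lower bound under random perturbations

Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $[0,1]$ and $2$ on $[2,\infty)$. Put $\chi=\|A\|\chi_0$, and define

$$f(x)=\frac12x^{\mathsf T}Ax+\int_0^{\|x\|}t\chi(t)\,\mathrm dt. \tag{5.5}$$

Then $\nabla f(x)=(A+\chi(\|x\|)I)x$, and for $x\ne0$,

$$\nabla^2f(x)=A+\chi(\|x\|)I+\chi'(\|x\|)\frac{xx^{\mathsf T}}{\|x\|}.$$

The gradient and Hessian are Lipschitz continuous with constants independent of $n$. Since $\nabla^2f\succeq A$, the function is strongly convex along every subspace of the partition. It grows at least quadratically along rays outside the ball of radius two, so it is coercive and

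$$-2\|A\|\le\min f\le\tfrac12\lambda_{\min}(A')<0=f(0).$$

Every second-order stationary point of (5.5) is a global minimizer. Indeed, such a point $x$ is nonzero, and hence an eigenvector of $A$ with eigenvalue $-\chi(\|x\|)$. This eigenvalue must be $\lambda_{\min}(A)$, since otherwise an eigenvector for $\lambda_{\min}(A)$ is a direction of negative curvature. Then $x$ attains the least value of the lower bound $f(v)\ge\int_0^{\|v\|}t[\chi(t)+\lambda_{\min}(A)]\,\mathrm dt$.

Consider the *perturbed algorithm*, which replaces $x_k$ by $x_k+\sigma_k\xi_k$ before iteration $k$. Here $\xi_k$ is a standard Gaussian vector independent of the past. The level $\sigma_k\ge0$ may depend on the past, and the weights may also depend on $\xi_k$.

**Theorem 5.2.** *Under Assumption 5.1, there is a constant $r_1>0$ with the following property. Apply the perturbed algorithm to (5.5) with $x_0=0$, $\sigma_0>0$, and*

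$$\sigma_k\sqrt n\le r_1\min\{1,\Delta_0\}\qquad\text{for all }k.$$

*For every integer $K\ge1$, with probability at least $1-KC_2e^{-cN}$,*

$$\|x_k\|\le1,\qquad f(x_k)>0,\qquad\lambda_{\min}(\nabla^2f(x_k))=\lambda_{\min}(A')<0\qquad\text{for }k=1,\dots,K.$$

**Proof.** Define the norm $\|x\|_\diamond=|u|+\|a+b\|$. It satisfies $\|x\|\le\|x\|_\diamond\le(C_0+1)\|x\|$, and (5.2) gives $\|G_wx\|_\diamond\le\lambda\|x\|_\diamond$. Set

$$\bar r=r_0\min\{1,\Delta_0\},\qquad r_1=\frac{(1-\lambda)r_0}{2(C_0+1)}.$$

Consider the conditions

$$|u_k|\le\frac\mu\lambda\delta\|a_k\|,\qquad\|x_k\|_\diamond\le\lambda\bar r,\qquad\Delta_k\ge\Delta_0,\qquad a_k\ne0\ \text{ if }k\ge1. \tag{5.6}$$

They hold for $k=0$. Suppose that they hold for some $k$, and condition on the past. By Lemma 5.2, with probability at least $1-C_2e^{-cN}$, the point $\tilde x=x_k+\sigma_k\xi_k$ lies in $\mathcal C$ and

$$\|\tilde x\|_\diamond\le\lambda\bar r+2(C_0+1)\sigma_k\sqrt n\le\bar r.$$

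Lemma 5.1, with $\varepsilon=0$ and $\varrho=1$, then gives $x_{k+1}=G_{w_k}\tilde x$ and $\Delta_{k+1}\ge\Delta_k$. By (5.2), conditions (5.6) hold for $k+1$.

A union bound shows that (5.6) holds for all $k\le K$ with the stated probability. The iterates $x_1,\dots,x_K$ then lie in $\mathcal C$ and in the unit ball, where $f(x)=\frac12x^{\mathsf T}Ax$. □

In Example 5.1 with $m\ge3$ and $n_{\rm o}\ge2$ fixed, $N$ grows linearly with $n$. The perturbed algorithm then needs $e^{\Omega(n)}$ iterations, with probability $1-e^{-\Omega(n)}$, merely to descend below the saddle value. On the same function, perturbed gradient descent reaches any fixed second-order accuracy with fixed confidence in a number of iterations polylogarithmic in $n$ [7].

## 6 Discussion and conclusions

The first-order conclusion of [6, Theorem 5.1] cannot be upgraded to second order for WRAS or WASH by assuming a generic function or a random starting point. Randomizing the weights does not help, and small perturbations of the iterates can take exponentially long to act. For the linearized iteration, Corollary 4.1 identifies the affected partitions, among those with enough private variables and twins, and $\kappa_\theta$ is the exact threshold on conditioning.

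The results have three limitations. First, the partition is fixed. We therefore refute the suggestion of [6, Section 7] for random weights and restrictions, but not for redrawn subspaces or other random transformations. Second, we do not treat coarse space correction, which might expose the hidden negative curvature. Third, Corollary 3.1 is local and assumes that the radius stays bounded away from zero, so it does not give global avoidance of saddle points for the symmetric strategies.

## Appendix

### A Proof of Corollary 3.1

Take $x_*=0$. Near this point, the map

$$\Phi(x)=x-T\,\mathcal D(\nabla^2f(x))^{-1}R\,\nabla f(x)$$

is $C^1$, with derivative $G$ at zero. As in Lemma 5.1, the trust regions are inactive in a small closed ball $\mathcal B$ whenever $\Delta_k\ge\underline\Delta$. A run as in the statement either stops at a fixed point of $\Phi$ or accepts infinitely many steps. Its starting point thus belongs to the closed set $\mathcal N$ of points whose $\Phi$-orbit stays in $\mathcal B$.

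We use the standard cone argument from stable manifold theory. Split $\mathbb R^n=\mathcal E_+\oplus\mathcal E_-$ into the invariant subspaces of $G$ for eigenvalues of modulus larger than one and at most one. Choose norms on them and numbers $1<\beta_-<\beta_+$ such that $G$ expands by at least $\beta_+$ on $\mathcal E_+$ and by at most $\beta_-$ on $\mathcal E_-$. Use the maximum of the two norms on $\mathbb R^n$. Shrink $\mathcal B$ so that $\Phi-G$ is $\tau$-Lipschitz on it, with $2\tau<\beta_+-\beta_-$.

Suppose that two points of $\mathcal N$ have a difference whose $\mathcal E_+$ component is at least as large as its $\mathcal E_-$ component. Their images have the same property, and the $\mathcal E_+$ component grows by a factor of at least $\beta_+-\tau>1$. As both orbits are bounded, the points coincide. So $\mathcal N$ meets each translate of $\mathcal E_+\ne\{0\}$ at most once, and it is null by Fubini's theorem. □

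### B Proof of Lemma 5.2

Write $\xi=\xi_u+\xi_a+\xi_b$. Choose a constant $\tau>0$ such that

$$(1+\tau)(\mu/\lambda)^2<1-\tau,\qquad\tau+\tau^2<\delta^2(\tfrac12-\tau).$$

The vector $\xi_u$ has fixed dimension, $\xi_a$ has dimension $N$, and $n\ge N$. By the Gaussian and chi-square tail bounds, the inequalities

$$\|\xi\|\le2\sqrt n,\qquad|\xi_u|\le\tau\sqrt N,\qquad\|\xi_a\|^2\ge\tfrac N2,\qquad a^{\mathsf T}\xi_a\ge-\tau\sqrt N\|a\|$$

hold together with probability at least $1-C_2e^{-cN}$. On this event, using $2\|a\|\sigma\sqrt N\le\|a\|^2+\sigma^2N$ and the same bound with $|u|$ in place of $\|a\|$, we get

$$\begin{aligned}
\|a+\sigma\xi_a\|^2&\ge(1-\tau)\|a\|^2+(\tfrac12-\tau)\sigma^2N,\\
|u+\sigma\xi_u|^2&\le(1+\tau)(\mu/\lambda)^2\delta^2\|a\|^2+(\tau+\tau^2)\sigma^2N.
\end{aligned}$$

Since $a\ne0$ or $\sigma>0$, the choice of $\tau$ gives $|u+\sigma\xi_u|<\delta\|a+\sigma\xi_a\|$. □
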